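# Unbiased Estimation for the Social Planner: The Optimal Cost of One Exact Sample of Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-mean welfare and malfare are nonlinear in per-group expected (dis)utility, so outside the utilitarian case they have no unbiased estimator from a sample of fixed size. We ask whether a planner who samples groups adaptively can remove the bias while keeping the estimate within the range of the (dis)utility values, and what this costs. We determine the optimal worst-case expected cost for every power $p$, all group weights, and all sampling prices, up to a factor depending only on $p$. For $g$ equally weighted and equally priced groups, the number of samples is $\Theta(g^{1-1/p}\log\log g)$ for $1<p<\infty$, $\Theta(g^{1/|p|})$ for $-1\le p<0$, and $\Theta(g)$ for $-\infty<p<-1$. It is infinite for $0\le p<1$, for the egalitarian objectives, and for the malfare of regret. The iterated logarithm is necessary even if the mean of the estimate need only be correct to within a constant factor. Our estimators output one bit whose mean is exactly the welfare or malfare, so they reduce inference about a multi-group objective to inference about a binomial proportion.

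**Keywords**

Welfare Estimation ♢ Malfare Estimation ♢ Unbiased Estimation ♢ Active Sampling ♢ Bernoulli Factories

## 1 Introduction

Welfare-centric fair learning scores a model by a weighted power mean of the expected utility or loss of each group [Cousins, 2021, 2023]. Cousins [2022] studies how to estimate such scores. He observes that in general they have no unbiased estimator, and therefore bounds the bias and tails of the plug-in estimator. He also introduces the *conditional sampling model*, in which the planner buys samples from groups of their choice at group-dependent prices, and decides from the data when to stop.

The obstruction to unbiasedness applies to samples of bounded size, whereas a planner who stops adaptively is under no such bound. We therefore ask: *which welfare and malfare functions have an unbiased, in-range estimator under conditional sampling, and at what cost?*

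Such an estimator lets the planner treat a whole society as a single group, since each run is a bounded sample whose mean is the objective. Exact binomial intervals and bandit methods for model selection then apply unchanged. Independent audits can be averaged without a bias that persists, and a vendor paid the audit score has expected pay equal to true welfare.

In simulation, this is a *Bernoulli factory* problem [Keane and O'Brien, 1994]. Paes Leme and Schneider [2022] characterize the functions of several coins that admit a factory, which settles existence but not optimal cost. Fast factories are known for analytic functions of one coin away from the boundary [Nacu and Peres, 2005], for powers of one coin [Mendo, 2019], and for linear functions [Huber, 2016, 2017]. There are also constructions for rational functions [Morina et al., 2022] and combinatorial polytopes [Paes Leme and Niazadeh, 2026]. Randomized multilevel methods [Rhee and Glynn, 2015, Blanchet and Glynn, 2015] remove bias in great generality, but their outputs can be negative or unbounded; see Jacob and Thiery [2015]. We know of no earlier work that determines how the cost depends on the number of groups, the weights, or the prices, for any nonlinear power mean.

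**Contributions** Our results are as follows, and their proofs are in appendix A.

1) We determine the optimal cost of unbiased, in-range estimation across the entire power-mean family, for arbitrary weights and prices (theorem 3.1).
2) For malfare, we show that the cost exceeds the natural first-order bound by an iterated logarithm. The lower bound survives any constant multiplicative bias (theorem 3.4).
3) We give matching algorithms. They first produce a coin whose mean is correct up to a constant factor, and then make it exact at constant overhead (section 4).
4) For $-1\le p<0$, averaging our estimator gives an $\varepsilon$-$\delta$ guarantee at a cost that is optimal even among biased estimators (corollary 3.5).

## 2 Estimation Framework and Objectives

Section 2.1 defines the estimation problem, and section 2.2 collects the sampling primitives that we use.

### 2.1 Exact Estimators of Welfare and Malfare

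Fix a model and $g\ge2$ groups, with weights $w\in(0,1)^g$ summing to 1. A sample from group $i$ has price $C_i>0$ and reveals an independent *sentiment* (utility or loss) value in $[0,1]$, drawn from an unknown distribution with mean $\mathcal S_i$. The target is
$$\mathrm M=\mathrm M_p(\mathcal S;w)\doteq\Big(\sum_{i=1}^g w_i\mathcal S_i^p\Big)^{1/p}.$$
This is a welfare function for $p\le1$ and a malfare function for $p\ge1$. It is defined by continuity at $p\in\{0,\pm\infty\}$, and also when $p<0$ and some $\mathcal S_i=0$.

**Definition 2.1 (Exact Estimator).** An *estimator* is a randomized procedure that samples groups adaptively, halts almost surely on every instance, and outputs $Z\in[0,1]$. It is *exact* if $\mathbb E[Z]=\mathrm M$ on every instance. If it draws $N_i$ samples from group $i$, its *cost* is $\mathbb E[\sum_iC_iN_i]$. We write $\mathrm{Cost}^\star$ for the infimum, over exact estimators, of the worst-case cost.

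Computation and internal randomness are free. Replacing a value $v\in[0,1]$ by a Bernoulli($v$) bit preserves its mean. We may thus assume, in both upper and lower bounds, that all samples and outputs are bits.

If the number of samples is bounded, then $\mathbb E[Z]$ is a polynomial in $\mathcal S$. A polynomial that is homogeneous of degree one is linear, so only the utilitarian case $p=1$ has an exact estimator of bounded size.

**Notation** For finite $p\ne0$, let
$$q\doteq|p|,\qquad a_i\doteq w_i^{1/p},\qquad y_i\doteq a_i\mathcal S_i,\qquad c_i\doteq C_ia_i,$$
so that $\mathrm M=(\sum_iy_i^p)^{1/p}$. We index the groups so that $c_1\ge\dots\ge c_g$. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors that depend only on $p$.

### 2.2 Coins and Streams

A *$u$-coin* is a procedure that returns 1 (heads) with probability $u$. Every call uses fresh samples. By Wald's identity, the cost of repeated calls is the expected number of calls times the cost of one.

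**Theorem 2.2 (Known Coin Constructions).** Suppose unknown $u,v\in(0,1)$.

1) *Race* [Dughmi et al., 2017]: Repeatedly flip either a $u$-coin or a $v$-coin, chosen uniformly, until one shows heads. The former wins with probability $\frac u{u+v}$, and the expected number of flips is $\frac2{u+v}$.
2) *Powers* [Mendo, 2019, theorems 1 and 2]: For $\beta\in(0,1)$, a $u^\beta$-coin can be made with $u^{\beta-1}$ expected flips of a $u$-coin.
3) *Analytic functions* [Nacu and Peres, 2005, theorem 2 and proposition 21]: Suppose $F:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$. Then an $F(u)$-coin can be made from a $u$-coin, with an expected number of flips that is bounded uniformly over $u\in I$.

Item 2 extends to $\beta\ge1$ with at most $\beta+1$ expected flips: flip $\lfloor\beta\rfloor$ times, and simulate the fractional power only if all are heads.

It is convenient to sample in continuous time. To *watch stream $i$*, run a Poisson clock of rate $a_i$, sample group $i$ at each tick, and record an *arrival* whenever the sample is 1. Arrivals form a Poisson process of rate $y_i$. By optional stopping, watching until a stopping time $\theta$ costs $c_i\mathbb E[\theta]$ and yields $y_i\mathbb E[\theta]$ arrivals in expectation. Each use of a stream starts an independent copy at time 0.

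## 3 Statistical Analysis and Optimal Costs

We first state the main result. Section 3.1 then gives its lower bounds, and section 3.2 applies it to $\varepsilon$-$\delta$ estimation.

**Theorem 3.1 (Optimal Cost of Exact Estimation).** If $p\in[0,1)$ or $p=\pm\infty$, then $\mathrm{Cost}^\star=\infty$. Otherwise $\mathrm{Cost}^\star\asymp\kappa$, where $\kappa$ is as follows.

| Power | $\kappa$ | Order of $\kappa$ when $w_i=1/g$ and $C_i=1$ |
|---|---|---|
| $-\infty<p<-1$ | $\big(\sum_ic_i^{p/(p+1)}\big)^{(p+1)/p}$ | $g$ |
| $-1\le p<0$ | $\max_ic_i$ | $g^{-1/p}$ |
| $p=1$ | $\sum_ic_i$ | $1$ |
| $1<p<\infty$ | $\sum_ic_i\ln\ln(16i)$ | $g^{1-1/p}\ln\ln(16g)$ |

In particular, with many equally weighted groups, a typical run of an optimal malfare estimator never samples most of them.

For $p<0$, both rows equal $\sup_{t>0}\sum_ic_it_i/\|t\|_q$. This follows from Hölder's inequality when $q>1$, and from $\|t\|_1\le\|t\|_q$ when $q\le1$. Substituting $t_i=1/y_i$ and using scale invariance gives
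$$\kappa=\sup_{\mathcal S\in(0,1]^g}\ \mathrm M_p(\mathcal S;w)\sum_i\frac{C_i}{\mathcal S_i}\qquad(p<0).\tag1$$

### 3.1 Lower Bounds

An estimator cannot react to a group's sentiment being positive until it has seen a 1 from that group. The following lemma quantifies this.

**Lemma 3.2 (First-Order Bound).** Let $f(\mathcal S)$ be the mean output of an estimator, and let $\mathcal S'$ be $\mathcal S$ with coordinate $i$ set to 0. Then
$$|f(\mathcal S)-f(\mathcal S')|\le\mathcal S_i\min\big(\mathbb E_{\mathcal S}[N_i],\mathbb E_{\mathcal S'}[N_i]\big).$$

An infinite slope at the boundary thus rules out finite cost. So does a kink in the interior. Smoothness obstructions of this kind are familiar [Nacu and Peres, 2005, Hirano and Porter, 2012], and we include short proofs to complete the classification.

**Theorem 3.3 (Objectives of Infinite Cost).** For each objective below, every exact estimator has infinite cost on some instance.

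1) $\mathrm M_p$ for $0\le p<1$.
2) $\mathrm M_p$ for $p=\pm\infty$.
3) For any $p\ge1$ and a suitable class of two models, the *malfare of regret* [Cousins, 2022], i.e., $\mathrm M_p$ applied to each group's excess risk over its own best model.

**Theorem 3.4 (Cost Lower Bounds).** Suppose finite $p<0$ or $p\ge1$, and $\gamma\ge1$. Any estimator with $\mathrm M/\gamma\le\mathbb E[Z]\le\gamma\mathrm M$ on every instance has worst-case cost $\gtrsim\kappa$, where the hidden factor depends only on $p$ and $\gamma$.

After rescaling, this also covers unbiased estimators with values in $[0,\gamma]$.

**Why an Iterated Logarithm?** For malfare, lemma 3.2 gives only the bound $\sum_ic_i$. To see informally what it misses, suppose that all risks are tiny and the estimator has just seen a loss. If the group responsible is the only one at its level of risk, it may determine the malfare, and the estimator should output 1 with constant probability. If it is one of $n$ similar groups, the right probability is about $n^{1/p-1}$.

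A nonnegative estimator cannot overshoot on some runs and subtract the excess on others, so it must pay to tell these cases apart. Our proof nests about $\ln\ln g$ such questions in one instance, with doubly exponentially spaced values of $n$. The estimator pays for each in a separate part of its run.

### 3.2 From Exact Estimators to Confidence Bounds

**Corollary 3.5 (Unbiased $\varepsilon$-$\delta$ Estimation).** Suppose finite $p<0$ or $p\ge1$, $\varepsilon\in(0,1)$, and $\delta\in(0,\frac14]$.

1) There is an exact estimator with $\mathbb P(|Z-\mathrm M|>\varepsilon)\le\delta$ and cost $\lesssim\kappa\,\varepsilon^{-2}\ln\frac1\delta$.
2) Suppose $p<0$ and $\varepsilon\le2^{-5-1/q}$. For each group $i$, every estimator with this $\varepsilon$-$\delta$ guarantee, biased or not, has $\mathbb E[N_i]\gtrsim a_i\varepsilon^{-2}\ln\frac1\delta$ on some instance. Item 1 is therefore optimal for $-1\le p<0$.

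Consider, for example, the unweighted harmonic welfare, $p=-1$. The Lipschitz bound of Cousins [2022, theorem 3.4], with Hoeffding's inequality, calls for order $g^3\varepsilon^{-2}\ln\frac g\delta$ samples. By item 2, any method that samples all groups equally needs order $g^2\varepsilon^{-2}\ln\frac1\delta$. Item 1 uses order $g\,\varepsilon^{-2}\ln\frac1\delta$ in expectation and has no bias.

## 4 Active Sampling Algorithms

For $p=1$, draw a group $i$ with probability $w_i$ and output one sample from it. This costs exactly $\kappa$. For the rest of this section, $p$ is finite with $p>1$ or $p<0$. We analyze instances $\mathcal S\in(0,1)^g$, and recover the boundary at the end. The first goal is a coin whose mean has the right order of magnitude.

**Definition 4.1 (Rough Coin).** A *rough coin* is a $\psi$-coin with $\psi\asymp\mathrm M$ and cost $\lesssim\kappa$, uniformly over $\mathcal S\in(0,1)^g$.

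### 4.1 A Rough Coin for Malfare

Since $\mathrm M=\sum_iy_i(y_i/\mathrm M)^{p-1}$, we would like to keep each arrival of stream $i$ with probability about $(y_i/\mathrm M)^{p-1}$. Sampling by mass and then reweighting also underlies the frequency-moment estimator of Alon et al. [1999]. Here the difficulty is that most arrivals must be rejected long before $\mathrm M$ can be estimated.

Let $\mathrm{Mark}(i)$ return the time of the $\lceil p\rceil$th arrival of a fresh stream $i$, which is of order $1/y_i$. Partition the groups into blocks
$$I_k\doteq\{i:2^{k-1}\le\ln\ln(16i)<2^k\},\qquad k=1,\dots,k_{\max}.$$

**Algorithm 1** Rough Coin for $p>1$

1. Watch every stream for one unit of time, and call each arrival a *candidate*.
2. For each candidate, from group $i\in I_k$ say, do the following.
   - Draw its *scale* $\sigma\leftarrow U^{1/(p-1)}\,\mathrm{Mark}(i)$, with $U$ uniform on $(0,1)$.
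   - Test it against blocks $k,k+1,\dots,k_{\max}$, and then $k-1,\dots,1$, stopping at the first rejection.
   - To test against a block, watch all of its streams simultaneously for time $\sigma$. At an arrival from group $j$ at time $s$, pause and call $\mathrm{Mark}(j)$. Reject at once if $s\cdot\mathrm{Mark}(j)^{p-1}\le\sigma^p$.
3. Return 1 if some candidate was never rejected, and 0 otherwise.

The order of the tests ensures that few candidates from other blocks reach the expensive groups.

**Lemma 4.2 (Malfare Guarantee).** For $1<p<\infty$, algorithm 1 is a rough coin.

### 4.2 A Rough Coin for Welfare

For $p<0$, we have $\mathrm M=1/\|(1/y_i)_i\|_q$, so welfare is governed by the slowest streams. Algorithm 2 visits groups in random order, extrapolates from the waiting times seen so far, and tends to stop early when they suggest low welfare.

**Algorithm 2** Rough Coin for $p<0$

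1. Draw $u_1,\dots,u_g$ independently and uniformly from $(0,1)$. Set $T\leftarrow1$ and $R\leftarrow0$.
2. For each group $j$, in increasing order of $u_j$, do the following.
   - Set $\theta\leftarrow Tu_j^{1/q}$ and watch stream $j$. If it has no arrival by time $\theta$, return 0.
   - Otherwise, keep watching until its second arrival, at time $t_j$.
   - Set $R\leftarrow R+t_j^q$ and $T'\leftarrow\max\big(T,(R/u_j)^{1/q}\big)$.
   - With probability $(T/T')/\min(1,\theta/t_j)$, set $T\leftarrow T'$ and continue. Otherwise, return 0.
3. Return 1.

The continuation probability is at most 1, because $T'\ge T$ and $T'\ge t_j/u_j^{1/q}$.

**Lemma 4.3 (Welfare Guarantee).** For $-\infty<p<0$, algorithm 2 is a rough coin.

### 4.3 From Rough Coins to Exact Estimators

When the rough coin shows heads, we can afford a correction of cost $\kappa/\mathrm M$. Paying for an expensive correction only on a rare branch is also used by Paes Leme and Niazadeh [2026]. To build our correction, we treat the rough coin as an extra group, numbered 0, and compare it with the real groups by rejective sampling [Hájek, 1964].

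**Lemma 4.4 (Sampling Groups by Their Contribution).** Suppose a rough coin with mean $\psi$, and let $y_0\doteq\psi$. At cost $\lesssim\kappa/\mathrm M$, one can draw an index $i\in\{0,\dots,g\}$ with probability exactly $y_i^p/(\psi^p+\mathrm M^p)$.

The probability of a nonzero index determines $\mathrm M/\psi$ and is bounded away from 0 and 1. Theorem 2.2 then yields an $\epsilon\mathrm M$-coin, for a known constant $\epsilon$. A second correction yields an $\epsilon(1-\mathrm M)$-coin, and a race between the two removes $\epsilon$.

**Theorem 4.5 (Exact Estimation Guarantee).** Suppose finite $p<0$ or $p>1$. There is an estimator whose output is Bernoulli($\mathrm M$) and whose cost is $\lesssim\kappa$, for every $\mathcal S\in[0,1]^g$.

Theorems 3.3, 3.4, and 4.5, with the estimator for $p=1$, prove theorem 3.1.

## 5 Conclusion

Adaptive sampling permits unbiased, in-range estimation of a power mean at bounded expected cost exactly when $p$ is finite and lies outside $[0,1)$. Weights and prices enter the optimal cost only through the products $C_iw_i^{1/p}$. A small group therefore matters more to the budget than its weight suggests, and for $p<0$ it matters more the smaller it is. Exactness also separates regret from risk: their confidence radii in Cousins [2022] differ by a factor of two, but only risk admits an exact estimator of finite cost.

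Our constants depend on $p$ and are not optimized, and our cost bounds hold in expectation only. The joint and mixture sampling models can simulate conditional sampling by discarding data, so exact estimators exist there too, but we have not determined their optimal costs. Our lower bounds on exact estimation do not address estimators with unbounded outputs.

## A Proof Appendix

Appendix A.1 proves the results of sections 3.1 and 3.2, and appendix A.2 proves those of section 4.

### A.1 Lower Bounds and Estimation Guarantees

**Lemma 3.2 (First-Order Bound).**

*Proof.* Run the estimator on $\mathcal S$ and $\mathcal S'$ with the same internal randomness and the same samples from groups other than $i$. The runs agree until group $i$ first shows a 1. Let $A_k$ be the event that its first $k-1$ samples are 0 and a $k$th is requested. The runs then differ with probability at most $\mathcal S_i\sum_k\mathbb P(A_k)$. On $A_k$, both runs have $N_i\ge k$, so the sum is at most either expectation. ∎

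**Theorem 3.3 (Objectives of Infinite Cost).**

*Proof.* For item 1, take $\mathcal S=(d,1,\dots,1)$ and $\mathcal S'=(0,1,\dots,1)$. As $d\to0$, their power means differ by order $d^p$ if $0<p<1$, and by $d^{w_1}$ if $p=0$. Dividing by $d$ in lemma 3.2 gives $\mathbb E_{\mathcal S'}[N_1]=\infty$.

For item 2, let $P_d$ be the law of the whole run on $(\frac12+d,\frac12,\dots,\frac12)$, and let $Q\doteq\frac12(P_d+P_{-d})$, for $0<d\le\frac14$. Under $Q$, given the past, the $k$th sample of group 1 equals 1 with probability $\frac12+d\beta_k$. Here $\beta_k\in[-1,1]$ is the posterior mean of the sign. The chain rule gives
$$\mathrm{KL}(P_0\|Q)=\mathbb E_{P_0}\sum_{k\le N_1}-\tfrac12\ln(1-4d^2\beta_k^2)\le4d^2\,\mathbb E_{P_0}\sum_{k\le N_1}\beta_k^2.$$
On any fixed run, $\beta_k\to0$ as $d\to0$. If $\mathbb E_{P_0}[N_1]<\infty$, dominated convergence makes the divergence $o(d^2)$. Pinsker's inequality then gives $|\mathbb E_Q[Z]-\mathbb E_{P_0}[Z]|=o(d)$. For the maximum or minimum, exactness requires this difference to be $d/2$, a contradiction.

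For item 3, let group 1 have Bernoulli($\mathcal S_1$) loss under $h$ and constant loss $\frac12$ under $h'$. Let all other losses be 0. The malfare of regret of $h$ is $w_1^{1/p}\max(0,\mathcal S_1-\frac12)$, and the argument for item 2 applies. ∎

**Theorem 3.4 (Cost Lower Bounds).**

*Proof.* Let $B<\infty$ bound the cost on every instance.

If $p<0$, then $f$ vanishes whenever a coordinate does. Lemma 3.2 gives $\mathbb E_{\mathcal S}[N_i]\ge\mathrm M/(\gamma\mathcal S_i)$ for all $i$, so $B\ge\kappa/\gamma$ by (1).

If $p\ge1$, apply lemma 3.2 to the $i$th unit vector. This gives $\mathbb E_{\mathbf 0}[N_i]\ge a_i/\gamma$, and hence
$$\sum_ic_i\le\gamma B.\tag2$$
This settles $p=1$. Now suppose $p>1$, and let $\alpha\doteq1-1/p$. Let $D$ be the total price paid in a run. Define the *time* of a sample as the total price paid up to and including it.

**Random instances** For $J\le g$, let $\Sigma_J\doteq\sum_i\min(c_i,c_J)$. This is nonincreasing in $J$, and $\Sigma_J\ge Jc_J$.

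For $\eta\le\min_ia_i$, a *$(J,\eta)$-source* picks a group $i$ with probability $\min(c_i,c_J)/\Sigma_J\le1/J$. It then *fires* on each sample from that group independently, with probability $\eta/a_i$. A *world* $W$ is a finite set of independent sources, in which a sample equals 1 exactly when some source fires on it.

Given the picks, a world is an ordinary instance. In it, $y_i$ lies between the maximum and the sum of the $\eta$ values of the sources that picked $i$. In particular, $\mathbb E_W[D]\le B$. We couple all worlds by sharing sources and internal randomness, so adding sources does not change a run until one of them fires.

Condition on the run in $W$, and fix a set of its samples with total price $s$. A new $(J,\eta)$-source fires on a given sample from group $i$ with probability at most $(c_i/\Sigma_J)(\eta/a_i)=C_i\eta/\Sigma_J$. Therefore
$$\mathbb P(\text{the new source fires somewhere in the set})\le s\,\eta/\Sigma_J.\tag3$$
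Call $\eta/\Sigma_J$ the *rate* of the source. The event $\{D>s\}$ is determined by the internal randomness and the samples of time at most $s$. Hence, if $W'$ has total rate at most $\frac1{2s}$,
$$\mathbb P_{W\cup W'}(D>s)\ge\tfrac12\mathbb P_W(D>s).\tag4$$

Sources will be added in batches of $n$, with common $\eta$ and $J=n^3$. Two sources of a batch pick the same group with probability at most $n^2/J=1/n$. The batch's contribution to $y$ thus has expected $\ell_p$ norm at most $n^{1/p}\eta+\frac1n\cdot n\eta\le2n^{1/p}\eta$. Let $\|W\|$ denote the sum of $2n^{1/p}\eta$ over the batches of $W$. By the triangle inequality,
$$\mathbb P_W(Z=1)\le\gamma\|W\|.\tag5$$

**One stage** We claim that the following holds for some integer $n_0=n_0(p,\gamma)\ge4$. Suppose $n\ge n_0$, $J=n^3\le g$, and $T>0$. Write $\Sigma\doteq\Sigma_J$ and $\eta\doteq\Sigma/(4nT)$, and assume
$$\eta\le\min_ia_i,\qquad B\le\sqrt n\,\Sigma,\qquad\|W\|\le\frac{\Sigma}{n^3T}.$$
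Let $W^+$ be $W$ together with a batch of $n$ new $(J,\eta)$-sources, whose total rate is $\frac1{4T}$. Then at least one of
$$X^+\doteq\int_T^{2T}\mathbb P_{W^+}(D>s)\,\mathrm ds\qquad\text{and}\qquad X\doteq\int_T^{n^2T}\mathbb P_W(D>s)\,\mathrm ds$$
is at least $\Sigma/(32\gamma)$.

To prove this, let $W^1$ be $W$ together with just one new source. In $W^1$ we have $\mathrm M\ge\eta$, so $\mathbb P_{W^1}(Z=1)\ge\eta/\gamma$. Let $\tau$ be the time of the first sample on which the new source fires, with $\tau=\infty$ if there is none. We bound $\mathbb P_{W^1}(Z=1)$ in four cases.

1) *$\tau=\infty$.* The run equals the run in $W$. By (5), this case contributes at most $\gamma\|W\|\le4\gamma\eta/n^2$.

2) *$n^2T<\tau<\infty$.* The run in $W$ has $D>n^2T$. By Markov's inequality, this has probability at most $B/(n^2T)\le4\eta/\sqrt n$.

3) *$2T<\tau\le n^2T$.* In the run in $W$, the samples with times in this range have total price at most
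$$\min(D,n^2T)\mathbb 1[D>2T]\le2\big(\min(D,n^2T)-T\big)_+.$$
By (3), this case has probability at most $2\eta X/\Sigma$.

4) *$\tau\le2T$.* Let $A$ be either $\{D>2T\}$ or $\{D\le2T,\ Z=1\}$. Any of the $n$ sources of the batch can serve as the new source of $W^1$. Given the resulting run, (3) shows that the other $n-1$ stay silent through time $2T$ with probability at least $\frac12$. In that case, $A$ holds in $W^+$ if it holds in $W^1$. The $n$ events "this source is the only one in the batch to fire by time $2T$" are disjoint, so
$$\mathbb P_{W^1}(A,\ \tau\le2T)\le\tfrac2n\mathbb P_{W^+}(A).$$
For the first choice of $A$, this is at most $2X^+/(nT)=8\eta X^+/\Sigma$. For the second, (5) bounds it by $\frac{2\gamma}n\|W^+\|\le12\gamma\eta n^{-\alpha}$.

Summing the cases and dividing by $\eta$ gives
$$\frac1\gamma\le\frac{4\gamma}{n^2}+\frac4{\sqrt n}+\frac{12\gamma}{n^\alpha}+\frac{2X+8X^+}\Sigma.$$
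Choose $n_0$ so that the first three terms total at most $\frac1{2\gamma}$. The claim follows.

**Nesting the stages** Let $b\doteq\lceil4/\alpha\rceil$, $n_k\doteq n_0^{b^k}$, and $J_k\doteq n_k^3$. We process the indices $k\ge0$ with $J_k\le g$ in decreasing order. On entry to stage $k$, we maintain
$$\|W\|\le\frac{\Sigma_{J_k}}{n_k^3T}.\tag6$$
Start with $W=\emptyset$ and $T=\Sigma_1/\min_ia_i$. As $T$ never decreases, $\eta\le\min_ia_i$ at every stage. Stage $k$ takes the first applicable action below.

- If $B>\sqrt{n_k}\,\Sigma_{J_k}$, skip the stage.
- If $X^+\ge\Sigma_{J_k}/(32\gamma)$, replace $(W,T)$ by $(W^+,2T)$.
- Otherwise $X\ge\Sigma_{J_k}/(32\gamma)$ by the claim. Replace $T$ by $n_k^2T$.

Since $\Sigma_{J_{k-1}}\ge\Sigma_{J_k}$, each action preserves (6). For the first, this is immediate. For the second, use $\|W^+\|\le\Sigma_{J_k}n_k^{-\alpha}/T$ and $n_k^\alpha\ge2n_{k-1}^3$. For the third, use $n_k\ge n_{k-1}^3$.

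An unskipped stage moves $T$ to some $T'\ge2T$, and leaves a world with $\int_T^{T'}\mathbb P(D>s)\,\mathrm ds\ge\Sigma_{J_k}/(32\gamma)$. All later batches together have rate at most $\frac1{4T'}(1+\frac12+\cdots)=\frac1{2T'}$. By (4), at least half of this integral remains in the final world.

The intervals $(T,T')$ are disjoint, and $\mathbb E[D]\le B$ in the final world. The values $\Sigma_{J_k}$ of the unskipped stages therefore sum to at most $64\gamma B$. Those of the skipped stages sum to at most $B\sum_kn_k^{-1/2}\le B$. Using $\Sigma_J\ge\sum_{i\ge J}c_i$ and adding (2), we obtain
$$\sum_ic_i\big(1+\#\{k:J_k\le i\}\big)\le66\gamma B.$$
Since $J_k=n_0^{3b^k}$, the bracket is at least a constant, depending on $p$ and $\gamma$, times $\ln\ln(16i)$. ∎

**Corollary 3.5 (Unbiased $\varepsilon$-$\delta$ Estimation).**

*Proof.* For item 1, average $\lceil\ln(2/\delta)/(2\varepsilon^2)\rceil$ runs of the exact estimator of section 4, and apply Hoeffding's inequality.

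For item 2, set $\mathcal S_j=1$ for $j\ne i$, and let $y_i$ range over $[\frac14,\frac12]$. As $a_i\ge1$, we have $\mathcal S_i\le\frac12$. Moreover,
$$\frac{\partial\mathrm M}{\partial y_i}=\big(1+(1-w_i)y_i^q\big)^{-1-1/q}\ge2^{-1-1/q}.$$
Let $\Delta\doteq3\cdot2^{1+1/q}\varepsilon\le\frac14$. The instances $y_i=\frac14$ and $y_i=\frac14+\Delta$ differ in welfare by at least $3\varepsilon$, so the estimator distinguishes them with error probability at most $\delta$. The KL divergence between the two runs is thus $\gtrsim\ln\frac1\delta$.

Only group $i$ contributes to this divergence. Each of its samples contributes at most $(\mathcal S_i-\mathcal S_i')^2/(\mathcal S_i'(1-\mathcal S_i'))\le8\Delta^2/a_i$, where $\mathcal S_i,\mathcal S'_i$ are its two means. The chain rule gives the result. ∎

### A.2 Guarantees for the Sampling Algorithms

**Lemma 4.2 (Malfare Guarantee).**

*Proof.* A mark of group $i$ is distributed as $\tau_i=\xi/y_i$, where $\xi$ is Gamma with shape $\lceil p\rceil$ and unit scale. For a set $I$ of groups, define the continuous nondecreasing function
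$$\Lambda_I(\sigma)\doteq\sum_{i\in I}y_i\,\mathbb E\min\big(1,(\sigma/\tau_i)^{p-1}\big).$$
The scales of the candidates from $I$ form a Poisson process with mean measure $\mathrm d\Lambda_I$.

In a test of scale $\sigma$ against $I$, the rejecting arrivals also form a Poisson process. Their expected number by time $s\le\sigma$ is
$$H_I(\sigma,s)\doteq\sum_{j\in I}y_j\,\mathbb E\min(s,\sigma^p\tau_j^{1-p})=s\,\Lambda_I\big((\sigma^p/s)^{1/(p-1)}\big).\tag7$$
The test is thus passed with probability $e^{-\sigma\Lambda_I(\sigma)}$. Its expected duration is
$$\theta_I(\sigma)\doteq\int_0^\sigma e^{-H_I(\sigma,s)}\,\mathrm ds\le\sigma.$$

**The mean** Write $\Lambda$ for $\Lambda_{\{1,\dots,g\}}$. The number of candidates that are never rejected is Poisson with mean $\mu\doteq\int e^{-\sigma\Lambda(\sigma)}\,\mathrm d\Lambda(\sigma)$. Since $y_i\le\mathrm M$ and $\mathbb E[\xi^{1-p}]<\infty$,
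$$\Lambda(1/\mathrm M)\asymp\sum_iy_i(y_i/\mathrm M)^{p-1}=\mathrm M.$$
Splitting the integral at $\sigma=1/\mathrm M$ gives
$$\Lambda(1/\mathrm M)\,e^{-\Lambda(1/\mathrm M)/\mathrm M}\le\mu\le\Lambda(1/\mathrm M)+\int_0^\infty e^{-\lambda/\mathrm M}\,\mathrm d\lambda.$$
Hence $\mu\asymp\mathrm M\le1$, and $\psi=1-e^{-\mu}\asymp\mathrm M$.

**Two integral bounds** For every nonempty $I$, we claim that
$$\int\sigma e^{-\sigma\Lambda_I(\sigma)}\,\mathrm d\Lambda_I(\sigma)\le1,\tag8$$
$$\int\theta_I(\sigma)\,\mathrm d\Lambda_I(\sigma)\lesssim\ln\ln(16|I|).\tag9$$
For (8), substitute $z=\sigma\Lambda_I(\sigma)$ and use $\sigma\,\mathrm d\Lambda_I\le\mathrm dz$.

For (9), choose $\sigma_0$ with $\sigma_0\Lambda_I(\sigma_0)=2$, and define
$$\lambda_k\doteq\Lambda_I(\sigma_k),\qquad z_k\doteq\sigma_k\lambda_k,\qquad\sigma_{k+1}\doteq\sigma_kz_k^{1/(p-1)}.$$
Then $z_{k+1}\ge z_k^{p/(p-1)}$, so $z_m\ge|I|$ for some $m\lesssim\ln\ln(16|I|)$. The range $\sigma\le\sigma_0$ contributes at most $\sigma_0\lambda_0=2$.

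Now suppose $\sigma\ge\sigma_k$, so that $\sigma\ge1/\lambda_k$. Equation (7) gives $H_I(\sigma,s)\ge s\lambda_k$ for all $s\le\sigma$. For $s\le1/\lambda_k$, we have $\sigma^p/s\ge\sigma_k^p\lambda_k=\sigma_{k+1}^{p-1}$, so it gives the stronger bound $H_I(\sigma,s)\ge s\lambda_{k+1}$.

As $H_I$ is nondecreasing in $s$, for $s\ge1/\lambda_k$ it is at least both $\lambda_{k+1}/\lambda_k$ and $s\lambda_k$, and hence at least their average. Therefore
$$\theta_I(\sigma)\le\frac1{\lambda_{k+1}}+\frac2{\lambda_k}e^{-\lambda_{k+1}/(2\lambda_k)}\le\frac3{\lambda_{k+1}}.$$
Each range $[\sigma_k,\sigma_{k+1}]$ thus contributes at most 3.

Finally, for $\sigma\ge\sigma_m$ we have $\theta_I(\sigma)\le1/\lambda_m$. By Markov's inequality, this range has measure at most $\sum_{i\in I}y_i\mathbb E[\tau_i]/\sigma_m=\lceil p\rceil|I|/\sigma_m$. It contributes at most $\lceil p\rceil|I|/z_m\le\lceil p\rceil$, which proves (9).

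**The cost** We bound the expected total duration of tests against block $I_l$, according to the origin of the candidate.

- Candidates from $I_l$ contribute $\lesssim\ln\ln(16|I_l|)\le2^l$, by (9).
- Candidates from a block $I_k$ with $k<l$ must first pass $I_k$. By (8), each such block contributes at most 1.
- Candidates from $I\doteq\bigcup_{k>l}I_k$ must first pass every block in $I$, which has probability $e^{-\sigma\Lambda_I(\sigma)}$. By (8), they contribute at most 1 in total.

Including the initial unit of time, each stream $i\in I_l$ is thus watched for expected time $\lesssim2^l\le2\ln\ln(16i)$, apart from marks. Marks are requested at rate $y_i$ and take expected time $\lceil p\rceil/y_i$, so they multiply this by $1+\lceil p\rceil$. Summing with weights $c_i$ gives cost $\lesssim\kappa$. ∎

**Lemma 4.3 (Welfare Guarantee).**

*Proof.* Generate all second-arrival times $t_j$ in advance. They are independent Gamma variables, with $\mathbb E[1/t_j]=y_j$ and $\mathbb E[t_j^q]=\Gamma(2+q)y_j^{-q}$. Let $R(u)\doteq\sum_{j:u_j\le u}t_j^q$. Let $T_j$ be the value that $T$ would have on reaching group $j$, and $T_{\rm end}$ its value after all groups. Then
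$$T_{\rm end}^q=\max\Big(1,\sup_{0<u\le1}R(u)/u\Big).$$

Given $t_j$, the first arrival of stream $j$ is uniform on $[0,t_j]$, so it occurs by time $\theta$ with probability $\min(1,\theta/t_j)$. Given all $t_j$ and $u_j$, each step is therefore passed with probability $T/T'$. These ratios telescope. Group $j$ is reached with conditional probability $1/T_j$, and $\psi=\mathbb E[1/T_{\rm end}]$.

**The mean** We have $T_{\rm end}\ge\|t\|_q$, and $y\mapsto(\sum_jy_j^{-q})^{-1/q}$ is concave. Jensen's inequality gives $\psi\le\mathbb E[1/\|t\|_q]\le\mathrm M$.

Conversely, $R(u)/u$ is a nonnegative martingale as $u$ decreases from 1, with mean $\Gamma(2+q)\mathrm M^{-q}\ge1$. By Doob's maximal inequality, $T_{\rm end}^q\le2\Gamma(2+q)\mathrm M^{-q}$ with probability at least $\frac12$. Hence $\psi\gtrsim\mathrm M$.

**The cost** Let $e_j\le t_j$ be the first arrival time of stream $j$. Given the history on reaching $j$, the expected time spent there is
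$$\mathbb E\min(e_j,\theta)+\mathbb P(e_j\le\theta)/y_j=2\,\mathbb E\min(e_j,\theta)\le2\,\mathbb E\min(t_j,\theta).$$
The cost is therefore at most $2\,\mathbb E\sum_jc_jX_j$, where $X_j\doteq\min(t_j/T_j,u_j^{1/q})\le1$.

Since $T_j^q\ge(R(u_j)-t_j^q)/u_j$, we have $X_j^q\le2u_jt_j^q/R(u_j)$. Let $R_{-j}$ denote $R$ with group $j$ omitted. Integrating over $u_j$, and using $\mathbb P(u_j\le u)=u$, we get
$$\sum_j\mathbb E[X_j^q]\le2\int_0^1\sum_ju\,\mathbb E\Big[\frac{t_j^q}{t_j^q+R_{-j}(u)}\Big]\mathrm du=2\int_0^1\mathbb E\Big[\sum_{j:u_j\le u}\frac{t_j^q}{R(u)}\Big]\mathrm du\le2.$$
If $q\ge1$, then $\sum_jc_jX_j\le\kappa\|X\|_q$ and $\mathbb E\|X\|_q\le2^{1/q}$. If $q<1$, then $\sum_jc_jX_j\le\kappa\sum_jX_j^q$. In both cases the cost is at most $4\kappa$. ∎

**Lemma 4.4 (Sampling Groups by Their Contribution).**

*Proof.* Create stream 0 by flipping the rough coin at the ticks of a unit-rate Poisson clock. It has arrival rate $y_0=\psi$ and costs $\lesssim\kappa$ per unit time.

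Fix $t>0$ and $i\in\{0,\dots,g\}$. Watch stream $i$ until either it has an arrival or an exponential timer of mean $t$ expires. The arrival comes first with probability $\beta\doteq ty_i/(1+ty_i)$, and the expected duration is $\beta/y_i=t(1-\beta)$.

Now race a $\beta^q$-coin against a $(1-\beta)^q$-coin, which takes at most $2^{q+1}$ flips in expectation. Swap the outcomes if $p<0$. The result is a coin with odds of heads $v_i\doteq(ty_i)^p$. By theorem 2.2, it watches stream $i$ for expected time
$$\lesssim\min(t,1/y_i)\ \text{ if }q\ge1,\qquad\lesssim\frac{\beta^q}{y_i}+t(1-\beta)^q\le\frac1{y_i}+t^{1-q}y_i^{-q}\ \text{ if }q<1.\tag{10}$$

In one *round*, let $t$ be the first arrival time of a fresh stream 0, and flip these $g+1$ coins independently. If exactly one shows heads, return its index. Otherwise, begin a new round.

Given $t$, a round returns $i$ with probability $y_i^p\,t^p\prod_j(1+v_j)^{-1}$. The factor multiplying $y_i^p$ does not depend on $i$, so the returned index has the stated law.

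With probability $e^{-1}-e^{-2}$, we have $t\psi\in[1,2]$. In that case $v\doteq\sum_jv_j=t^p(\psi^p+\mathrm M^p)\asymp1$, and the round returns an index with probability at least $ve^{-v}\gtrsim1$. The expected number of rounds is thus $\lesssim1$.

It remains to bound the cost of a round, using (10) and $\mathbb E[t]=1/\psi\asymp1/\mathrm M$.

- For $p>1$, the cost is $\lesssim(\kappa+\sum_ic_i)\mathbb E[t]\lesssim\kappa/\mathrm M$.
- For $p<0$, drawing $t$ and the terms $1/y_i$ contribute $\lesssim\kappa/\psi+\sum_iC_i/\mathcal S_i\lesssim\kappa/\mathrm M$, by (1).
- If also $q<1$, then every $c_i\le\kappa$, and the remaining terms contribute $\lesssim\kappa\,\mathbb E[t^{1-q}](\psi^{-q}+\mathrm M^{-q})\lesssim\kappa/\mathrm M$. ∎

**Theorem 4.5 (Exact Estimation Guarantee).**

*Proof.* Until the last step, assume $\mathcal S\in(0,1)^g$. Take the rough coin of lemma 4.2 or 4.3. Fix $K=K(p)>1$ with $\mathrm M/\psi\in[1/K,K]$, and let $\epsilon\doteq\frac1{2K}$.

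**Step 1: An $\epsilon\mathrm M$-coin of cost $\lesssim\kappa$.** Lemma 4.4 returns a nonzero index with probability $\pi\doteq\mathrm M^p/(\psi^p+\mathrm M^p)$. This lies in the closed interval $[(1+K^q)^{-1},(1+K^{-q})^{-1}]$. On that interval, the function $\epsilon(\pi/(1-\pi))^{1/p}=\epsilon\mathrm M/\psi$ is analytic, with values in $(0,\frac12]$.

Theorem 2.2 thus gives an $(\epsilon\mathrm M/\psi)$-coin of cost $\lesssim\kappa/\mathrm M$. Flip the rough coin. On tails return 0, and on heads return a flip of this coin. The mean is $\epsilon\mathrm M$, and the cost is $\lesssim\kappa+\psi\kappa/\mathrm M\lesssim\kappa$.

**Step 2: An $\mathrm M$-coin of cost $\lesssim\kappa\mathrm M^{-L}$, for $L\doteq\lceil q\rceil+1$.** We first make an $\mathrm M^q$-coin.

For $p>1$, draw $i$ with probability $w_i$ and flip an $\mathcal S_i^p$-coin. This costs $\lesssim\sum_iC_iw_i\le\kappa$.

For $p<0$, repeat lemma 4.4 until the index $i$ is nonzero, and flip an $\mathcal S_i^q$-coin. The mean is $\sum_i(w_i\mathcal S_i^{-q}/\mathrm M^{-q})\mathcal S_i^q=\mathrm M^q$. The last flip costs $\lesssim C_i/\mathcal S_i$, so by (1) the total is $\lesssim\kappa/\mathrm M$.

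In either case, taking the power $1/q$ needs $\lesssim\mathrm M^{-q}$ flips of this coin, by theorem 2.2.

**Step 3: A $\phi$-coin of cost $\lesssim\kappa$, with $\phi\le\mathrm M^L$ and $1-\phi\lesssim1-\mathrm M$.** It suffices to make a $\phi_0$-coin of cost $\lesssim\kappa$ with $\phi_0\le\mathrm M$ and $1-\phi_0\lesssim1-\mathrm M$, and then take $\phi\doteq\phi_0^L$. For $p>1$, the $\mathrm M^p$-coin of step 2 works.

For $p<0$, sample each group in turn until its second 1, and let $G_i$ count its 0s. Since $\mathbb P(G_i=k)=(k+1)\mathcal S_i^2(1-\mathcal S_i)^k$, the estimate $\hat{\mathcal S}_i\doteq1/(1+G_i)$ is unbiased [Haldane, 1945]. Evaluate $\hat{\mathrm M}\doteq\mathrm M_p(\hat{\mathcal S};w)$ on the running counts after each sample. It starts at 1 and never increases. Return 0 as soon as it falls below $\frac12$. If it never does, return a Bernoulli($\hat{\mathrm M}$) bit at the end.

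Before the last sample, group $i$ has been sampled at most $2/\hat{\mathcal S}_i$ times. By (1), these samples cost at most $2\kappa/\hat{\mathrm M}\le4\kappa$. The last sample costs at most $\sum_iC_i\le\kappa$.

In terms of the complete counts, $\phi_0=\mathbb E\big[\hat{\mathrm M}\,\mathbb 1[\hat{\mathrm M}\ge\frac12]\big]$, so $\phi_0\le\mathrm M$ by concavity. Also,
$$1-\phi_0\le2\,\mathbb E[1-\hat{\mathrm M}]\le\frac2q\mathbb E[\hat{\mathrm M}^{-q}-1]=\frac2q\sum_iw_i\,\mathbb E[(1+G_i)^q-1],$$
where
$$\mathbb E[(1+G_i)^q-1]\le(1-\mathcal S_i)\mathcal S_i^2\sum_{k\ge0}(k+2)^{q+1}e^{-k\mathcal S_i}\lesssim(1-\mathcal S_i)\mathcal S_i^{-q}\lesssim\mathcal S_i^{-q}-1.$$
Hence $1-\phi_0\lesssim\min(1,\mathrm M^{-q}-1)\lesssim1-\mathrm M$.

**Step 4: An $\epsilon(1-\mathrm M)$-coin of cost $\lesssim\kappa$.** Let $\rho\doteq(1-\mathrm M)/(1-\phi)$. By step 3, $\rho\in[\rho_0,1]$ for some $\rho_0=\rho_0(p)\in(0,1)$. By definition,
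$$\rho=1-\mathrm M+\phi\rho.\tag{11}$$

Racing the complements of the coins from steps 2 and 3 gives a $\frac\rho{1+\rho}$-coin. Theorem 2.2 converts it to an $\epsilon\rho$-coin, of cost $\lesssim\kappa\mathrm M^{-L}/(1-\phi)$. Flipping this only when the $\phi$-coin shows heads gives an $\epsilon\phi\rho$-coin. Since $\phi\le\mathrm M^L$, its cost is $\lesssim\kappa/(1-\phi)$.

Now choose uniformly between this coin and the complement of the coin from step 1. By (11), the result has mean
$$\tfrac12(1-\epsilon\mathrm M+\epsilon\phi\rho)=\tfrac12(1-\epsilon+\epsilon\rho)\in[\tfrac14,\tfrac12].$$
As $\rho$ ranges over $[\rho_0,1]$, this mean ranges over a closed interval, on which $\epsilon\rho$ is an affine function with values in $(0,1)$. Theorem 2.2 therefore gives a new $\epsilon\rho$-coin, whose cost is only $\lesssim\kappa/(1-\phi)$.

Flip this new coin only when the $\phi$-coin shows tails, and otherwise return 0. The mean is $(1-\phi)\epsilon\rho=\epsilon(1-\mathrm M)$, and the cost is $\lesssim\kappa$.

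**Step 5: The exact estimator.** Race the coins of steps 1 and 4. The former wins with probability $\mathrm M$, after $2/\epsilon$ expected flips, so the cost is $\lesssim\kappa$.

**Step 6: The boundary.** Every finite sequence of sample values has positive probability when $\mathcal S\in(0,1)^g$. After any such sequence, the procedure therefore almost surely either halts or requests another sample.

The probability that the $m$th sample is requested from group $i$ is a polynomial in $\mathcal S$. The cost is thus an increasing limit of continuous functions, and its bound extends from $(0,1)^g$ to $[0,1]^g$. By Markov's inequality, the probability of using more than $m$ samples then tends to 0, uniformly on $[0,1]^g$.

The procedure therefore halts almost surely on every instance, and its mean output is a uniform limit of polynomials. This mean is continuous and agrees with the continuous function $\mathrm M$ on $(0,1)^g$, so they agree everywhere. ∎
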